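# Screening by a Test of Homogeneity Makes Linear Bandits Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DyClu algorithm for clustered and non-stationary bandits stores an observation only if it passes a Chow test against the observations already stored. The rule is meant to keep out data generated after a change. We ask what it does when nothing changes, and show that it destroys consistency at every significance level. With a fixed parameter, Gaussian noise and two i.i.d. arms per round, the learner's own choices can keep its estimate away from the truth forever and cause linear regret. If rejected measurements are simply repeated, the estimate can diverge with probability arbitrarily close to one, on a deterministic, well-conditioned design in the plane. We also give a repair, which is to keep each rejected observation with a small probability. We determine the critical probability at which the self-normalized confidence bound returns. For a test at the 5% level it is below 1%.

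## 1 Introduction

Linear bandit algorithms rely on the tolerance of least squares to adaptive sampling. However the contexts are chosen, the estimate converges once the smallest eigenvalue of the Gram matrix outgrows the logarithm of the largest (Lai and Wei, 1982). Confidence ellipsoids of logarithmic size also remain valid (Abbasi-Yadkori et al., 2011).

Li, Wu and Wang (2020) add a second kind of adaptivity. Their algorithm, DyClu, uses one test of homogeneity to detect changes and to cluster users. It also uses this test to *screen* its data: an observation that fails the test is not stored (lines 10–12 of their Algorithm 1). Under no change, the screen looks harmless. It is symmetric, it nominally removes a small fraction of the data, and each stored observation moves the prediction at its own context towards the truth in expectation. However, the screen is centred at the current estimate, so the noise that survives it is biased towards the current error.

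In this work, we show that this feedback can sustain itself forever, and we determine how much it must be weakened to restore the usual guarantees.

- **The learner can trap itself.** For every threshold there is a stationary environment with two i.i.d. arms per round in which, with positive probability, the error stays bounded and away from zero and the regret is linear (Theorem 4). With one arm per round this cannot happen (Proposition 3).
- **Repeating rejected measurements can cause divergence.** This occurs for every parameter, with probability arbitrarily close to one (Theorem 5). It gives linear regret for DyClu without a single alarm from its change detector (Corollary 6).
- **A small leak repairs the screen.** Suppose rejected observations are kept with probability $p$. The self-normalized bound holds above an explicit value $p_*$ and fails below it (Theorem 7).

## 2 Related work

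Our question lies between adaptive regression and sequential outlier rejection. We discuss the closest results on each side.

**Least squares with adaptive contexts.** The results of Lai and Wei (1982) and Abbasi-Yadkori et al. (2011) require the noise in the regression to be a martingale difference sequence. Under that condition adaptivity costs a logarithmic factor, which is necessary (Lattimore, 2023). Screening violates the condition. Theorem 7 extends the self-normalized bound to noise that has been selected by the estimator itself.

**Screening in non-stationary learning.** The analysis of Li et al. (2020) treats stored histories as Gaussian regression samples. Gafni et al. (2026) point out that stored blocks are biased by late and missed detections, and control this bias in a mean-tracking problem. The bias we study requires no change point.

**Residual gating and recursive estimation.** The same screen is known in target tracking as a validation gate (Bar-Shalom and Fortmann, 1988). Or (2025) computes the moments of a nominally Gaussian innovation after gating. Johansen and Nielsen (2016) give asymptotics for offline procedures that delete large residuals and refit. Kloft and Laskov (2012) study attackers who move a self-screening detector by forging data, whereas all our rewards are genuine. We know of no earlier inconsistency result for gated least squares in a correctly specified model with a well-conditioned design.

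Three of our tools have classical origins. Convergence of recursive estimators has long been refuted through their mean dynamics (Ljung et al., 1975). The trapping step in Appendix B is the usual argument that a stochastic approximation stays near an attainable attractor with positive probability (Benaïm, 1999). The constant $1/2$ behind $p_*$ plays the same role as in the positive-real condition of Ljung (1977).

## 3 Methodology

We first specialize DyClu to a stationary environment and describe one screened update. We then state the inconsistency results, followed by the repaired algorithm and its analysis.

### 3.1 Problem formulation

There is one user with a fixed parameter $\theta\in\mathbb R^d$, $\|\theta\|\le1$. In round $t$ the learner picks $x_t$ from an arm set $C_t$ in the unit ball and observes
$$y_t=x_t^\top\theta+\sigma Z_t .$$
Here $Z_t\sim N(0,1)$ is independent of $C_t$, $x_t$ and the past. The regret is $R_T=\sum_{t\le T}\max_{x\in C_t}(x-x_t)^\top\theta$.

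Let $\mathcal H_t$ be the stored history. Put $A_t=\sum_{\mathcal H_t}xx^\top$, $b_t=\sum_{\mathcal H_t}xy$ and $\vartheta_t=A_t^{-}b_t$. DyClu performs three operations.

1. **Selection.** It maximizes the index $x^\top(\lambda I+A_{t-1})^{-1}b_{t-1}+\beta_t\|x\|_{(\lambda I+A_{t-1})^{-1}}$, where
$$\beta_t=\sigma\sqrt{d\log(1+|\mathcal H_{t-1}|/(d\lambda))+2\log(1/\delta)}+\sqrt\lambda .$$
2. **Screening.** It stores $(x_t,y_t)$ if the Chow statistic between $\mathcal H_{t-1}$ and $\{(x_t,y_t)\}$ is at most $\upsilon$. We write $c=\sqrt\upsilon$, and $\alpha=P(|Z|>c)$ for the nominal level.
3. **Detection.** It starts a new model if the fraction of failed tests in the last $\min(|\mathcal H_{t-1}|,\tau)$ rounds exceeds $\alpha+\sqrt{\log(1/\delta_e)/(2\tau)}$.

Before the first alarm there is only one model, so clustering plays no role. We call operations 1 and 2, run with alarms ignored, *screened LinUCB*.

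### 3.2 Test statistic and stored residuals

When $A_{t-1}$ is invertible, define
$$\xi_t=\frac{\vartheta_t-\theta}{\sigma},\quad W_t=\xi_t^\top A_t\xi_t,\quad u_t=x_t^\top\xi_{t-1},\quad h_t=x_t^\top A_{t-1}^{-1}x_t,\quad r_t=Z_t-u_t .$$
For $x_t\ne0$ the Chow statistic is the squared recursive residual $r_t^2/(1+h_t)$ (Chow, 1960; Brown et al., 1975). The statistic, as defined in Eq. (1) of Li et al. (2020), is zero if $x_t=0$ or if $x_t$ lies outside the span of the stored contexts. Such observations are always stored.

**Lemma 1.** *If observation $t$ is stored, then $\det A_t=(1+h_t)\det A_{t-1}$ and*
$$\xi_t=\xi_{t-1}+A_t^{-1}x_tr_t,\qquad W_t-W_{t-1}=\frac{h_tZ_t^2+2u_tZ_t-u_t^2}{1+h_t}.$$

*Proof of Lemma 1.* The normal equations give $A_t\xi_t=A_{t-1}\xi_{t-1}+x_tZ_t$. The claims follow from this, the matrix determinant lemma and the Sherman–Morrison formula. ∎

Let $\Psi(u)=P(|Z-u|\le c)$. For $k\ge1$ let $m_k(u)=-E[Z-u\mid |Z-u|\le kc]$, and put $m=m_1$.

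**Lemma 2.** *The function $m$ is smooth and odd, and $m'>0$. For $u>kc$ we have $0\le kc-m_k(u)\le1/(u-kc)$.*

*Proof of Lemma 2.* The stored residual $r=Z-u$ has density proportional to $e^{-ur-r^2/2}$ on $[-kc,kc]$. Hence $m$ is odd and $m'$ is the variance of $r$. The variable $s=r+kc$ has density proportional to $e^{-(u-kc)s}e^{-s^2/2}$ on $[0,2kc]$. It is therefore stochastically smaller than an exponential variable of rate $u-kc$. ∎

So a stored residual has the correcting sign on average, but its size saturates. For a learner with no choice of arms, the correcting sign rules out a bounded, persistent error.

**Proposition 3.** *Suppose the $x_t$ are i.i.d., independent of the past, with $E[xx^\top]\succ0$. Then $\xi_t\to0$ almost surely on the event that $\xi_t$ is bounded.*

*Proof of Proposition 3.* On this event the storage probability is bounded below, so $\liminf\lambda_{\min}(A_t)/t>0$ by Lemma 11. Let
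$$V(\xi)=E\int_0^{x^\top\xi}\Psi(u)m(u)\,du .$$
This function has a bounded Hessian. Both $V(\xi)$ and $\xi^\top\nabla V(\xi)$ are positive for $\xi\ne0$.

Fix integers $t_0$ and $M$. Run the process from $t_0$ until $\|\xi_t\|>M$ or $\lambda_{\min}(A_t)<t/M$. Until then, the increment of $\xi_t$ is $O(1/t)$ and has conditional mean $-A_t^{-1}\nabla V(\xi_t)+O(t^{-2})$. The conditional mean increment of $V$ is thus at most $-\|\nabla V(\xi_t)\|^2/t+O(t^{-2})$.

If the process never stops, Lemma 10 shows that $V(\xi_t)$ converges and $\sum_t\|\nabla V(\xi_t)\|^2/t<\infty$. A subsequence of $\xi_t$ then tends to zero. Hence $V(\xi_t)\to0$, and so $\xi_t\to0$. Take the union over $t_0$ and $M$. ∎

### 3.3 Inconsistency of the screened estimator

A choice between two arms is enough to overturn Proposition 3.

**Theorem 4.** *For every $\upsilon>0$ there are $\sigma>0$, a unit vector $\theta\in\mathbb R^4$ and a distribution $\mu$ on the unit ball with $E_\mu[xx^\top]\succ0$ such that the following holds. Let each $C_t$ consist of two fresh independent draws from $\mu$. For every $\lambda>0$ and $\delta\in(0,1)$, with positive probability screened LinUCB satisfies*
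$$0<\liminf_t\|\vartheta_t-\theta\|\le\limsup_t\|\vartheta_t-\theta\|<\infty,$$
$$\liminf_t\frac{\lambda_{\min}(A_t)}t>0,\qquad\liminf_T\frac{R_T}T>0 .$$
*In particular $E[R_T]=\Omega(T)$. Moreover, any given window of $\tau$ rounds exceeds the alarm threshold with probability at most $\delta_e$.*

The last sentence says that the detector stays within its false-alarm guarantee. The environment meets the i.i.d. and full-rank parts of Assumption 3 of Li et al. (2020). We do not impose the small-variance part, which they use to obtain linear growth of $\lambda_{\min}(A_t)$. That growth holds here on the failure event itself.

The proof, in Appendix B, has two ideas. First, when the prediction errors are large and positive, Lemma 2 makes every stored residual close to $-c$. Suppose the stored contexts span the space and all satisfy $x^\top F=-1$. The estimate then moves in direction $F$, which can be any direction not parallel to the error. Every prediction error under observation shrinks while the estimate itself moves sideways.

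Second, a fixed arm distribution can make the stored contexts depend on the error in a prescribed way. We pair each useful arm with decoys. The decoys control how often that arm is selected, and they almost never pass the screen themselves.

The failure probability in Theorem 4 is not quantified and may be very small. In the next result it is close to one. By the *retry protocol* for a deterministic sequence of contexts, we mean that each context is repeated until an observation at it is stored.

**Theorem 5.** *For all $\upsilon,\varepsilon>0$ there is a deterministic sequence in the unit disc of $\mathbb R^2$ with the following properties. After a finite prefix it takes four values, and consecutive values are linearly independent. For every $\theta$ and $\sigma$, with probability at least $1-\varepsilon$ the retry protocol gives*
$$\|\vartheta^{(N)}-\theta\|\ge3\sigma\sqrt\upsilon\,\log N\qquad\text{for all }N\ge1,$$
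*where $\vartheta^{(N)}$ is the estimate after $N$ stored observations beyond the prefix.*

The stored design here is non-random and does not depend on $\theta$. Only the number of retries is adaptive.

**Corollary 6.** *For all $\upsilon,\varepsilon>0$ there are $\theta\in\mathbb R^2$ and predictable sets of at most two arms such that the following holds for all $\sigma,\lambda,\delta,\tau,\delta_e$ with $\tau\log(1/\delta_e)\ge2$. DyClu never raises an alarm, and $\liminf R_T/T\ge\alpha/4$ with probability at least $(1-\varepsilon)/2$.*

Without screening, LinUCB has regret $O(\sqrt T\log T)$ with probability $1-\delta$ on any such arm sets.

### 3.4 Algorithm

We now weaken the screen by a leak of probability $p$.

> **Algorithm 1: LinUCB with a leaky screen**
>
> **Input:** threshold $\upsilon$, leak $p$, regularization $\lambda$, radius $\beta$.
>
> **Initialization:** $A_0=\lambda I$ and $b_0=0$. Throughout, $\vartheta_t=A_t^{-1}b_t$.
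>
> **For** $t=1,2,\dots$:
> 1. Choose $x_t\in C_t$ maximizing $x^\top\vartheta_{t-1}+\beta\|x\|_{A_{t-1}^{-1}}$, and observe $y_t$.
> 2. If $(y_t-x_t^\top\vartheta_{t-1})^2\le\upsilon\sigma^2(1+h_t)$, store the observation. Otherwise store it with probability $p$.
> 3. If it is stored, add $x_tx_t^\top$ to $A$ and $x_ty_t$ to $b$.

Lemma 1 holds unchanged for this recursion, with $W_0=\lambda\|\theta\|^2/\sigma^2$. Let $\varphi$ be the standard normal density. Define the critical leak $p_*=p_*(\upsilon)$ by
$$\frac{p_*}{1-p_*}=\sup_{u>0}\left\{\frac{2(\varphi(u-c)-\varphi(u+c))}{u}-\Psi(u)\right\}.\tag{1}$$
The supremum is finite. It is positive because $\Psi(u)\sim\varphi(u-c)/u$ as $u\to\infty$.

### 3.5 Regret analysis

**Theorem 7.** *Consider steps 2 and 3 of Algorithm 1.*

*(a) If $p>p_*$, there is $C=C(\upsilon,p)$ such that for all $d,\theta,\sigma,\lambda,\delta$ and all adaptively chosen contexts, with probability at least $1-\delta$,*
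$$W_t\le W_0+C\left(\log\frac{\det A_t}{\det A_0}+\log\frac1\delta\right)\qquad\text{for all }t.$$

*(b) If $0\le p<p_*$, no such constant exists. For every large $T$ there are $\sigma$, $\lambda$ and predictable contexts in $[-1,1]$, with $\theta=1$ and $W_0=O(1)$, such that with probability at least $1/2$,*
$$W_T=\Omega(T)\qquad\text{and}\qquad\log(A_T/A_0)=O(\log T).$$
*The implied constants depend only on $\upsilon$ and $p$.*

**Corollary 8.** *Let $p>p_*$, $\lambda=1$ and $\beta^2=1+C\sigma^2(d\log(1+T/d)+\log T)$. For arbitrary arm sets, Algorithm 1 has $E[R_T]=O((1+\sigma)d\sqrt T\log T)$, with a constant depending only on $\upsilon$ and $p$.*

Three cases relate these results to earlier algorithms.

**Case 1:** $p=1$. Nothing is screened, and we recover the bound of Abbasi-Yadkori et al. (2011) for Gaussian noise, up to a constant.

**Case 2:** $p_*<p<1$. The same guarantees hold, although a fraction $1-p$ of the flagged observations is discarded. For $\alpha=0.05$, numerical evaluation of (1) gives a maximizer $u\approx3.32$ and $p_*\approx0.0083$. A learner may therefore discard 99% of what the test flags, in any dimension.

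**Case 3:** $p=0$. This is the screen of DyClu. It lies on the wrong side of the transition at every threshold.

## 4 Conclusion

A test of homogeneity that selects its own reference data can create the distortion it is meant to prevent. This happens at every fixed threshold, with clean Gaussian rewards and a linearly growing Gram matrix. Keeping a small, explicitly determined share of the rejected data restores the usual confidence and regret bounds.

Our counterexamples are worst-case constructions, and they do not show that failure is common on natural data. Our positive results concern one stationary period and do not cover the clustering step. The critical case $p=p_*$ remains open, as does Theorem 4 in dimensions two and three.

## Appendix A. Notation

| Notation | Description |
|---|---|
| $\upsilon,\ c,\ \alpha$ | threshold, its square root, and the nominal level |
| $\xi_t,\ W_t$ | estimation error in units of $\sigma$, and its squared $A_t$-norm |
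| $u_t,\ h_t,\ r_t$ | prediction error, leverage and residual |
| $\Psi(u),\ -m(u)$ | pass probability and mean stored residual at zero leverage |
| $e_i$ | the $i$-th coordinate vector |

## Appendix B. Proof of Theorem 4

The proof has three parts: a target motion for the error, an arm distribution that produces it, and a trapping argument.

We work with $\sigma=1$, $\theta=\Theta e_4$ and arms of norm at most some $B_0$. At the end, divide the arms by $B_0$, the parameter by $\Theta$, and the rewards by $B_0\Theta$. This meets the norm constraints and leaves the Chow statistic unchanged. In either system of units, the index of a supported arm $x$ differs from $x^\top\vartheta_{t-1}$ by at most a constant times
$$\frac{\|\vartheta_{t-1}\|}{\lambda_{\min}(A_{t-1})}+\sqrt{\frac{\log(t+1)}{\lambda_{\min}(A_{t-1})}} .\tag{2}$$
We use nothing else about the selection rule. In this appendix, constants in $O(\cdot)$ depend only on $\upsilon$.

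### B.1 The target motion

For $v\in\mathbb R^3$ let
$$U(v)=\Big(\sqrt{v_1^2+v_2^2}-1\Big)^2+(v_3-1)^2,\qquad F(v)=(-v_2,v_1,0)-\nabla U(v).$$
Let $\mathcal T=\{U\le1/4\}$. This is a solid torus containing $v^\circ=(1,0,1)$, and $v_3\ge1/2$ on it.

Near $\mathcal T$, the vector $(-v_2,v_1,0)$ is nonzero and orthogonal to both $v$ and $\nabla U$. Hence $v$ and $F(v)$ are linearly independent, and
$$\nabla U^\top F=-\|\nabla U\|^2=-4U.\tag{3}$$

Define $z_1(v),z_2(v),z_3(v)\in\mathbb R^3$ by requiring $(z^\top F,\ z^\top v,\ z^\top(v\times F))$ to equal $(-1,1,0)$, $(-1,2,0)$ and $(-1,1,1)$, respectively. These vectors are linearly independent and smooth near $\mathcal T$. Thus
$$\Sigma(v)=\frac14\,\mathrm{diag}\Big(\sum_{k=1}^3z_kz_k^\top,\ 1\Big)$$
is smooth and uniformly positive definite on $\mathcal T$. Since $z_k^\top F=-1$, for every $w\in\mathbb R$ we have
$$\frac14\Big(-c\sum_kz_k,\ -m(w)\Big)=\Sigma(v)\,\big(cF(v),\,-m(w)\big).\tag{4}$$

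### B.2 The arm distribution

Fix a small $\varepsilon>0$ and put $\rho=\varepsilon^{-4}$. Write the error as $\xi=(\rho v,w)$, and let $\mathcal E=\{\xi:v\in\mathcal T,\ |w|\le\varepsilon^2\}$.

Call round $t$ *$\eta$-regular* if $\xi_{t-1}\in\mathcal E$ and every supported arm $x$ has leverage at most $\eta$ and index within $\eta$ of $x^\top\vartheta_{t-1}$.

**Lemma 9.** *For every sufficiently small $\varepsilon$ there are $\Theta,\eta,q>0$ and a distribution $\mu$ with bounded support such that:*

*(a) In an $\eta$-regular round, a nonzero context is stored with conditional probability at least $q$. Given the past and this event,*
$$E[xx^\top]=\Sigma(v)+O(\varepsilon^4),\qquad E[xr]=\Sigma(v)\big(cF(v),-m(w)\big)+O(\varepsilon^4).$$

*(b) On a fixed set of arm pairs of positive probability, every $\eta$-regular round has regret at least $1$.*

*(c) $\mu(\{0\})\ge1-\alpha/2$. Also, $\mu$ has four linearly independent atoms whose average outer product is within $\varepsilon^4$ of $\Sigma(v^\circ)$ in Frobenius norm.*

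*Proof of Lemma 9.*

**Step 1: an ideal law.** Take a finite $\zeta$-net $v^1=v^\circ,v^2,\dots,v^J$ of $\mathcal T$. For $i=(j,k)\in\{1,\dots,J\}\times\{1,2,3,4\}$, put $\bar a_i=(z_k(v^j),0)$ if $k\le3$, and $\bar a_i=-e_4$ if $k=4$. Let $\xi^j=(\rho v^j,0)$. For $s>0$ consider the law
$$\pi_i(\xi)\ \propto\ e^{-\|v-v^j\|^2/s}\,\frac{\Psi(\bar a_i^\top\xi)}{\Psi(\bar a_i^\top\xi^j)}.\tag{5}$$

For $k=4$ the ratio in (5) is $\Psi(w)/\Psi(0)=1+O(\varepsilon^4)$, because $\Psi$ is smooth and even. Choose $\zeta$ so small that, for $k\le3$ and $\|v-v^j\|\le2\zeta$:

- the ratio in (5) is within $\varepsilon^4$ of one;
- $\|z_k(v^j)-z_k(v)\|\le\varepsilon^4$;
- $z_k(v^j)^\top v\ge1/2$, so that $m(\bar a_i^\top\xi)=c+O(\varepsilon^4)$ by Lemma 2.

All the ratios in (5) are bounded above and away from zero on $\mathcal E$, and some net point is within $\zeta$ of $v$. We can therefore choose $s$ so that the indices with $\|v-v^j\|>2\zeta$ have total mass at most $\varepsilon^4$, uniformly on $\mathcal E$. By (4), a context $\bar a_i$ drawn from $\pi(\xi)$, with mean residual $-m(\bar a_i^\top\xi)$, has the moments claimed in (a).

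We now rewrite (5). Let $\ell_j=2v^j/s+(0,0,M)$. Since $v_3\ge1/2$, we can choose $M$ and then $\bar y$ so that $1\le\ell_j^\top v\le\bar y-1$ for all $j$ and all $v\in\mathcal T$. Put $\omega_i=e^{-\|v^j\|^2/s}/\Psi(\bar a_i^\top\xi^j)$. Factors common to all $i$ cancel in the normalization, so
$$\pi_i(\xi)\ \propto\ \omega_i\,e^{\ell_j^\top v}\,\Psi(\bar a_i^\top\xi).\tag{6}$$

**Step 2: the arms.** Number the indices $i=1,\dots,4J$, with those having $k=4$ last. Let $Y\in[0,\bar y]$ have distribution function $e^{y-\bar y}$ on this interval. Group $i$ consists of a *main arm* and a random *decoy*:
$$a_i=\bar a_i-\frac{iD}{\Theta}e_4,\qquad a_i'=a_i-L(\ell_j,0)+\frac{L\rho Y}{\Theta}e_4 .$$
The distribution $\mu$ gives mass $\gamma^i$ to the law of $a_i'$ and mass $\kappa\omega_i\gamma^{-i}$ to $a_i$. The remaining mass goes to the zero arm.

The parameters are chosen in the order $\gamma,\kappa,L,D,\Theta,\eta$, with $\gamma,\kappa,\eta$ small and $L,D,\Theta$ large. All estimates below are uniform over $\eta$-regular rounds.

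For $\Theta\ge4JD\ge1$, the predicted reward of any arm in group $i$ is within $B$ of $\bar a_i^\top\theta-iD$, where $B$ does not depend on $D$ or $\Theta$. The quantity $\bar a_i^\top\theta\in\{0,-\Theta\}$ is nonincreasing in $i$. Take $D=2B+3$ and $\eta<1/2$. The learner then prefers the zero arm to every group, and prefers group $i$ to every later group. Within a group,
$$(a_i'-a_i)^\top\vartheta_{t-1}=L\rho\big(Y(1+w/\Theta)-\ell_j^\top v\big).\tag{7}$$
As $\Theta\to\infty$ and $\eta\to0$, the probability that $a_i$ beats its decoy therefore tends to $e^{\ell_j^\top v-\bar y}$.

**Step 3: the stored law.** Arm $a_i$ is played when it is offered together with a losing decoy of its own, an arm of a later group, or a copy of itself. The first possibility has probability
$$2\kappa\omega_i\,e^{\ell_j^\top v-\bar y},$$
up to a relative error that vanishes as $\Theta\to\infty$ and $\eta\to0$.

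The other possibilities are negligible in comparison. Later decoys have total mass at most $2\gamma^{i+1}$, which is small relative to $\gamma^ie^{-\bar y}$ for small $\gamma$. The total mass of the main arms is small relative to the same quantity for small $\kappa$.

Once played, $a_i$ passes the screen with probability tending to $\Psi(\bar a_i^\top\xi)$. Its mean stored residual tends to $-m(\bar a_i^\top\xi)$. Consequently the stored main arms follow (6) to any desired accuracy. Some main arm is stored with probability at least a constant $q>0$ that does not depend on $L$.

A decoy has norm at most $C'L$ and prediction error at most $C'-L\rho$, with $C'$ independent of $L$ once $\Theta$ is large. It passes the screen with probability at most $P(|Z|\ge L\rho-C'-2c)$. This probability, multiplied by $L^2/q$, tends to zero as $L\to\infty$. For large $L$, the decoys thus change the conditional moments by at most $\varepsilon^4$. This proves (a).

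For (b), consider the pairs $\{a_1,a_1'\}$ with $1/4\le Y\le1/2$. By (7), the learner chooses $a_1$. The true reward of the decoy is higher by $L\rho Y\ge1$.

For (c), take $\gamma$ and $\kappa$ small and $\Theta$ large, and use the four main arms with $j=1$. ∎

### B.3 Trapping the error

Let $N=N_t$ count the nonzero stored contexts, and put $\bar A=A_t/N$ and $G=\bar A-\Sigma(v)$. Define
$$V_1=4U(v),\qquad V_2=w^2/\varepsilon^4,\qquad V_3=\|G\|_F^2/\varepsilon^6 .$$
Call the state at time $t$ *good* if $V_1,V_2,V_3\le1$ and $t\le N^2$. For small $\varepsilon$, a good state has $\lambda_{\min}(A_t)$ of order $N$. By (2), the next round is then $\eta$-regular once $N$ is large.

**Drift.** The functions $V_i$ change only when a nonzero context is stored. In that case, with $\Delta$ denoting an increment,
$$\Delta\bar A=\frac{xx^\top-\bar A}{N+1},\qquad\Delta\xi=\frac{(\bar A+\Delta\bar A)^{-1}xr}{N+1}.$$
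In a good state $\bar A^{-1}=\Sigma(v)^{-1}+O(\varepsilon^3)$. Given that such a storage occurs, Lemma 9(a) yields
$$(N+1)E[\Delta v]=\varepsilon^4\big(cF(v)+O(\varepsilon^3)\big)+o(1),$$
$$(N+1)E[\Delta w]=-m(w)+O(\varepsilon^3)+o(1),$$
$$(N+1)E[\Delta G]=-G+O(\varepsilon^4)+o(1).$$
Here $o(1)$ refers to $N\to\infty$ with $\mu$ fixed. All increments are bounded by a constant over $N$. Taylor expansion and (3) give
$$(N+1)E[\Delta U]=\varepsilon^4\big(-4cU+O(\varepsilon^3)\big)+o(1),$$
$$(N+1)E[\Delta (w^2)]=-2wm(w)+O(\varepsilon^3|w|)+o(1),$$
$$(N+1)E[\Delta\|G\|_F^2]=-2\|G\|_F^2+O(\varepsilon^4\|G\|_F)+o(1).$$
Recall that $m'(0)>0$. Fix $\varepsilon$ small in terms of $\upsilon$, and then take $N_0$ large. In every good state with $N\ge N_0$,
$$V_i\ge1/2\ \Longrightarrow\ E[\Delta V_i\mid\text{past}]\le0,\qquad\text{and}\qquad|\Delta V_i|\le C''/N,\tag{8}$$
where $C''$ does not depend on $N_0$.

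**Staying.** Suppose that $t=N=N_0$ and all $V_i\le1/4$. Stop the process at the first state that is not good.

By (8), the martingale part of each $V_i$ has total variance at most $\sum_{N\ge N_0}(C''/N)^2$. Suppose $V_i$ exceeds one at the stopping time. Just after its last visit below $1/2$ it was at most $3/4$, and from then on its drift was nonpositive. Its martingale part must therefore have reached $1/8$ in absolute value. By Lemma 11, the probability of this tends to zero as $N_0\to\infty$.

The condition $t\le N^2$ can fail only if, for some $N\ge N_0$, the count stays at $N$ for $N$ consecutive rounds. Before stopping, this has probability at most $\sum_{N\ge N_0}(1-q)^N$. For large $N_0$, the state thus remains good forever with probability at least $1/2$.

**Entering.** Take $N_0$ divisible by four. With positive probability, the two offered arms coincide in each of the first $N_0$ rounds and cycle through the atoms in Lemma 9(c).

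The first four observations are then stored automatically, and they give $\xi_4$ a nondegenerate Gaussian law. So $\xi_4$ lies in any prescribed neighbourhood of $(\rho v^\circ,0)$ with positive probability. Also with positive probability, the next $N_0-4$ residuals are all smaller than any prescribed amount. They are then stored and move $\xi$ arbitrarily little. Hence all $V_i\le1/4$ at time $N_0$ with positive probability.

**Conclusion.** On the event that the state remains good, $\rho/2\le\|\xi_t\|\le3\rho$. Lemmas 9(a) and 11 give $\liminf N_t/t\ge q$, so $\lambda_{\min}(A_t)$ grows linearly. Lemma 9(b) and the strong law give linear regret, and Fatou's lemma gives $E[R_T]=\Omega(T)$. Lemma 9(c) gives $E_\mu[xx^\top]\succ0$.

Finally, a test can fail only in a round that offers a nonzero arm. These rounds occur independently, each with probability at most $\alpha$. Hoeffding's inequality gives the claim about alarms. ∎

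## Appendix C. Proofs of Theorem 5 and Corollary 6

We index time by stored observations. A rejection leaves the estimate unchanged. Hence each retry loop ends almost surely, and the stored residual has the law described in Lemma 2, with $k=\sqrt{1+h}$.

### C.1 Proof of Theorem 5

**The prefix.** Start with the contexts $e_2$ and $2^{-J}e_1$, both of which are stored automatically. Continue with $\sqrt3\,2^{j-1-J}e_1$ for $j=1,\dots,J$. Each of these has leverage $3$, and the final Gram matrix is $I$.

Let $\chi_j$ be $2^{j-J}$ times the first coordinate of the error after step $j$. By Lemma 1,
$$\chi_0\sim N(0,1),\qquad\chi_j=2\chi_{j-1}+\tfrac{\sqrt3}{2}r_j,$$
where $r_j$ is distributed as $Z-\sqrt3\chi_{j-1}$ conditioned on $[-2c,2c]$. The law of this chain is symmetric and does not depend on $J$.

If $|\chi_{j-1}|>4c$, then $|\chi_j|\ge\frac32|\chi_{j-1}|$. Otherwise, with probability bounded below, $r_j$ has the sign of $\chi_{j-1}$ and $|r_j|\ge c$. At most three such steps take the chain out of $[-4c,4c]$. Therefore $|\chi_j|\to\infty$ almost surely.

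We restart the index after the prefix. Then $A_0=I$ and $\xi_0=(\chi_J,Z')$ with $Z'\sim N(0,1)$.

**The main sequence.** For an integer $\Lambda\ge2$, put $s_j=(-1)^i$ when $\Lambda^i\le j<\Lambda^{i+1}$. Let
$$x_j=\tfrac14(1,-2s_j)\quad(j\text{ odd}),\qquad x_j=\tfrac14(2,-3s_j)\quad(j\text{ even}).$$
Consecutive contexts are linearly independent. Hence $\|A_j^{-1}\|=O(1/j)$, with an absolute constant.

For a sign $s$, let $\bar x_s$ and $\Sigma_s$ be the mean and the mean outer product of its two contexts. Both contexts have inner product $-1$ with $F_s=(4,4s)$, so $\Sigma_s^{-1}\bar x_s=-F_s$.

In the block that starts at $n=\Lambda^i$ we have $A_j=j\Sigma_s+O(n)$, and so $A_j^{-1}=\Sigma_s^{-1}/j+O(n/j^2)$. For $N$ in that block,
$$-\sum_{j=n}^NA_j^{-1}x_j=F_s\log(N/n)+O(1),$$
again with an absolute constant. The second coordinates of the leading terms cancel over consecutive full blocks, up to $O(1)$. There are at most $1+\log N/\log\Lambda$ blocks up to $N$. For a sufficiently large absolute constant $\Lambda$, we obtain
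$$\Big\|-\sum_{j\le N}A_j^{-1}x_j-4(\log N)e_1\Big\|\le\tfrac1{10}\log N+O(1).\tag{9}$$

**Divergence.** Suppose that $\chi_J=L$ is large and positive and that $|Z'|\le L/16$. Put $L_0=L$ and $L_N=L+4c\log N$. Stop at the first $N$ with $\|\xi_N-L_Ne_1\|>L_N/4$. Before stopping, each of the four contexts satisfies $x^\top\xi_N\ge L_N/10$.

Write $r_j=-c-c(k_j-1)+\psi_j$, where $k_j=\sqrt{1+h_j}\le\sqrt2$ and $k_j-1=O(1/j)$. By Lemma 2, $0\le\psi_j\le3c$, and $E[\psi_j\mid\text{past}]\le20/L$ for large $L$. Lemma 1 and (9) give, up to and including the stopping time,
$$\|\xi_N-L_Ne_1\|\le\frac L{16}+\frac c{10}\log N+C+\frac CL(1+\log N)+\|M_N\|.$$
Here $C$ depends only on $c$, and $M_N=\sum_{j\le N}A_j^{-1}x_j(\psi_j-E[\psi_j\mid\text{past}])$.

This martingale has increments $O(c/j)$. By Lemma 11, $\sup_N\|M_N\|\le L/16$ with probability $1-O(c^2/L^2)$. On that event, for large $L$, the right side is below $L_N/4$ for all $N$. The process then never stops, and $\|\xi_N\|\ge\frac34L_N\ge3c\log N$.

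Negative $\chi_J$ is handled by symmetry. Taking $J$ large makes the total success probability at least $1-\varepsilon$. ∎

### C.2 Proof of Corollary 6

Let $\theta=e_1$. Offer only the zero arm in the first $\tau$ rounds. After that, make every $\lceil1/\alpha\rceil$-th round *active*, and offer only the zero arm in the others. In an active round offer $\{x,-x\}$, where $x$ is the current context of the retry protocol.

The failure fraction in a window is at most $\alpha+1/\tau$. This does not exceed the alarm threshold when $\tau\log(1/\delta_e)\ge2$.

Playing $-x$ with noise $Z$ gives the same test and update as playing $x$ with noise $-Z$. The error therefore has the law analysed in Appendix C.1. With probability at least $(1-\varepsilon)/2$, we have $x^\top\vartheta^{(N)}\to-\infty$ for all four contexts, with $\|\vartheta^{(N)}\|=O(\log N)$.

On this event the ridge estimate differs from $\vartheta^{(N)}$ by $O(\log N/N)$. The two arms have equal bonuses. So DyClu chooses $-x$ in every late active round, and loses $2x^\top\theta\ge1/2$ each time. Since $\lceil1/\alpha\rceil\le2/\alpha$, the claim follows. ∎

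## Appendix D. Proofs of Theorem 7 and Corollary 8

At leverage $h$ and prediction error $u$, the storage probability is
$$\Psi_{p,h}(u)=p+(1-p)P\big(|Z-u|\le c\sqrt{1+h}\big).$$
Let $\tilde E$ denote expectation given storage. Differentiating in $u$ shows that
$$\tilde E[Z]=-\partial_u\log\Psi_{p,h}(u)=:u\,g_h(u).$$
Thus $g_h(u)$ is the fraction of the prediction error that reappears in the stored noise. Since $\Psi_{p,h}$ is smooth and even, $g_h(u)$ is jointly continuous, including at $u=0$. Also
$$g_0(u)=\frac{(1-p)(\varphi(u-c)-\varphi(u+c))}{u\,(p+(1-p)\Psi(u))},$$
and $|g_h(u)|\le1/(p|u|)$ when $p>0$. By (1), $\sup g_0<1/2$ if $p>p_*$, and $\sup g_0>1/2$ if $p<p_*$.

### D.1 Proof of Theorem 7(a)

By continuity and the uniform decay in $u$, there are $g\in(0,1/2)$ and $h_0>0$ such that $g_h(u)\le g$ for all $u$ and all $h\le h_0$. Put
$$\nu=\frac{1-2g}{2-2g}\in(0,1/2).$$

For $h\le h_0$, a Gaussian shift followed by integration of the bound on $g_h$ gives
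$$\tilde E\,e^{\nu(2uZ-u^2)}=e^{(2\nu^2-\nu)u^2}\,\frac{\Psi_{p,h}((1-2\nu)u)}{\Psi_{p,h}(u)}\le e^{\nu u^2(2\nu-1+2g(1-\nu))}=1 .$$
For every $h$ we also have $\tilde E\,e^{\nu Z^2}\le Q:=1/(p\sqrt{1-2\nu})$.

By Lemma 1, $\Delta W$ is a convex combination of $Z^2$ and $2uZ-u^2$, with weight $h/(1+h)$ on $Z^2$. For $h\le h_0$, Hölder's inequality gives
$$\tilde E\,e^{\nu\Delta W}\le Q^{h/(1+h)}\le(1+h)^{\log Q}.$$
For $h>h_0$, we use $\Delta W\le Z^2$ to get
$$\tilde E\,e^{\nu\Delta W}\le Q\le(1+h)^{\log Q/\log(1+h_0)}.$$

Let $C_1$ be the larger of these two exponents. Discarding an observation changes neither $W_t$ nor $A_t$. Hence
$$e^{\nu(W_t-W_0)}\big(\det A_t/\det A_0\big)^{-C_1}$$
is a nonnegative supermartingale starting at one. Lemma 11 gives the claim with $C=\max(C_1,1)/\nu$. ∎

### D.2 Proof of Theorem 7(b)

Fix $u>0$ with $g_0(u)>1/2$, and put $\gamma=(g_0(u)-1/2)u^2$. In dimension one choose $x_t=u/\xi_{t-1}$, ignoring the norm constraint for the moment. The prediction error is always $u$, and the leverage is $u^2/W_{t-1}$.

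Let $W^{(n)}$ be the value after $n$ stored observations. This is a Markov chain whose law depends on the instance only through $W_0$. By Lemma 1, its increments have bounded variance, and their mean tends to $2\gamma$ as $W\to\infty$. Take $W_0$ so large that the mean is at least $\gamma$ whenever $W\ge W_0/2$.

Apply Lemma 11 on dyadic blocks. The probability that the martingale part ever falls below $-(W_0+\gamma n)/2$ is at most a constant times
$$\sum_{i\ge0}\frac{2^i}{(W_0+\gamma2^i)^2}.$$
This tends to zero as $W_0\to\infty$. So for a fixed large $W_0$, with probability at least $3/4$,
$$W^{(n)}\ge(W_0+\gamma n)/2\qquad\text{for all }n.$$

On this event, $\log(A_T/A_0)\le\sum_{n<T}u^2/W^{(n)}\le C_2\log T$. Each round stores with probability at least $\Psi(u)$. With probability tending to one, at least $\Psi(u)T/2$ observations are therefore stored by time $T$, and then $W_T=\Omega(T)$.

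On the same event, $x_t^2=u^2A_{t-1}/W_{t-1}\le2u^2\lambda T^{C_2}/W_0$ for $t\le T$. Choose $\lambda$ to make this at most one, and put $\theta=1$ and $\sigma^2=\lambda/W_0$. Replacing any context outside $[-1,1]$ by zero changes nothing on the event. ∎

### D.3 Proof of Corollary 8

Apply Theorem 7(a) with $\delta=1/T$, and use $\log\det A_T\le d\log(1+T/d)$. With probability at least $1-1/T$, we have $\|\vartheta_t-\theta\|_{A_t}\le\beta$ for all $t\le T$. Optimism then bounds the regret in round $t$ by $2\beta\sqrt{h_t}$.

Let $I_t$ indicate that observation $t$ is stored. Since $h_t\le1$ and storage has conditional probability at least $p$,
$$p\,E\sum_{t\le T}h_t\le E\sum_{t\le T}I_th_t\le2E\log\det A_T\le2d\log(1+T/d).$$
The Cauchy–Schwarz inequality gives $E[R_T]\le2+2\beta\sqrt{2dT\log(1+T/d)/p}$. ∎

## Appendix E. Technical lemmas

We use the following standard results.

**Lemma 10** (Robbins and Siegmund, 1971). *Let $X_t,a_t,a_t'$ be nonnegative and adapted. Suppose $E[X_{t+1}\mid\mathcal F_t]\le X_t-a_t+a_t'$ and $\sum_ta_t'<\infty$ almost surely. Then almost surely $X_t$ converges and $\sum_ta_t<\infty$.*

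**Lemma 11** (Martingale inequalities and strong law).

1. *A square-integrable martingale with $M_0=0$ satisfies $P(\max_{t\le n}\|M_t\|\ge a)\le E\|M_n\|^2/a^2$.*
2. *A nonnegative supermartingale with $X_0=1$ satisfies $P(\sup_tX_t\ge1/\delta)\le\delta$.*
3. *A martingale with bounded increments satisfies $M_t/t\to0$ almost surely.*
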